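# DOPPIO: Global Optimization of Probabilistic Edge Strength below the Convexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The ESPRESSO model of Oettershagen and Sarpe infers tie strengths by minimizing an entropy-regularized strong triadic closure objective. Their main theorem gives linear convergence to the global minimizer when the regularization $\gamma$ exceeds the convexity threshold $\gamma_c$. We remove the convexity assumption. We define a spectral *margin* $\mu_\star\ge\gamma-\gamma_c$ and give a first-order algorithm, DOPPIO, that converges linearly to the global minimizer whenever $\mu_\star>0$. Its number of passes over the graph is polynomial in a condition number and polylogarithmic in the number of edges.

The new range is strictly larger on every graph with a wedge, except for finitely many values of the weak-edge penalty. On near-regular graphs of degree $d$ with few triangles per edge, it reaches down to $(2+o(1))\gamma_c/\log d$, where the objective can have $d!$ local minimizers. We also prove matching NP-hardness results: the condition $\mu_\star>0$ cannot be relaxed by any fixed fraction of the smoothness constant, and the constant $2$ is optimal.

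## 1 Introduction

Strong Triadic Closure (STC) labels the edges of a network as strong or weak, so that no two strong edges form an open wedge [20]. Oettershagen and Sarpe [16] replace the labels by probabilities. Their model, ESPRESSO, minimizes a function $F$ equal to the expected STC cost minus $\gamma$ times the entropy. They show that $F$ is convex exactly when $\gamma\ge\gamma_c$, where $\gamma_c$ is determined by the least eigenvalue of the Gallai graph. For $\gamma>\gamma_c$, their main theorem bounds the number of mirror-descent iterations by
$$\frac{L}{\gamma-\gamma_c}\log\frac{Lm\log 2}{\varepsilon},\tag{1}$$
where $m$ is the number of edges, $L$ is a smoothness constant, and $\varepsilon$ is the accuracy. Their experiments find the most differentiated strengths at small $\gamma$, where this theorem does not apply.

The function $F$ is the naive mean-field free energy of an antiferromagnetic Ising model. The guarantees we know for reaching a global mean-field optimum assume weak interactions [5, 9] or ferromagnetic couplings [12]. Convex relaxations give approximations for more general models [10, 14], and the general problem is NP-hard [9].

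Our starting point is that the negative entropy is convex in the *square* of the centered probability. This is a form of the Kearns–Saul inequality [11, 17]. It yields a sufficient condition for global optimality, analogous to that of Beck and Teboulle for binary quadratic programs [2]. The condition involves the unknown optimum, so the difficulty is to exploit it algorithmically.

Similar certificates appear in semidefinite programming. Their condition number governs the Burer–Monteiro landscape [18], and a spectral gap gives linear convergence of Frank–Wolfe over unit-trace matrices [8]. Wang and Kılınç-Karzan [23] first find a certificate and then solve a strongly convex reformulation. We follow that two-phase plan, and we use the sketched matrix exponential of [1, 13]. The new step is a dual ascent that contracts at a rate depending only logarithmically on the dimension. NP-hardness just past a spectral threshold is known for Ising sampling [7]. Our reduction instead hides a satisfiability instance in the tightness of a lower bound, as Bhardwaj does for Max-Cut [3].

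**Our contributions are:**

1. We give DOPPIO, which converges linearly to the global minimizer of $F$ whenever $\mu_\star>0$ (Theorem 1). This contains the range $\gamma>\gamma_c$ of [16].
2. We show that the extension is strict on every graph with a wedge, for all but finitely many weak-edge penalties (Proposition 1). It lowers the threshold by a logarithmic factor on graphs with comparable degrees and few triangles per edge (Theorem 2).
3. We prove that the margin condition and the logarithmic gain are both optimal unless NP = RP (Theorem 3).

For $\gamma>\gamma_c$, Theorem 1 also replaces the leading factor of (1) by its square root. That part is a direct use of known accelerated methods [15].

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $m$ edges. A *wedge* is a pair of edges $\{uv,vw\}$ with $u\ne w$ and $uw\notin E$. We assume that $G$ has a wedge. Let $M\in\{0,1\}^{m\times m}$ be the adjacency matrix of the *Gallai graph*, so $M_{ee'}=1$ iff $\{e,e'\}$ is a wedge. Write $|\mathcal W_{\max}|$ for the largest row sum of $M$, and $\xi_-=-\lambda_{\min}(M)$.

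For $\alpha,\lambda,\gamma>0$, the ESPRESSO objective on $[0,1]^m$ is
$$F(p)=\alpha\sum_e(1-p_e)+\frac\lambda2\,p^\top Mp+\gamma\sum_e\bigl[p_e\log p_e+(1-p_e)\log(1-p_e)\bigr].$$
As in [16], we set
$$\gamma_c=\lambda\xi_-/4,\qquad L=\gamma+\lambda|\mathcal W_{\max}|/4,\qquad c_e(p)=(Mp)_e .$$
Let $\sigma(x)=1/(1+\exp(-x))$. As a function of $p_e$ alone, $F$ is strictly convex with minimizer $\sigma((\alpha-\lambda c_e(p))/\gamma)$. Thus $p$ is stationary iff every $p_e$ equals this value.

With $S_v=\sum_{e\ni v}p_e$, every edge $e=uv$ satisfies
$$c_e(p)=S_u+S_v-2p_e-\sum_{o\in\mathcal N(u)\cap\mathcal N(v)}(p_{uo}+p_{vo}).\tag{2}$$
If each edge lies in at most $\chi$ triangles, then $1\le\xi_-\le2\chi+2$. The lower bound comes from a single wedge. For the upper bound, $M$ is the adjacency matrix of the line graph, whose eigenvalues are at least $-2$, minus a nonnegative matrix with row sums at most $2\chi$.

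A *pass* is one multiplication by $M$ together with $O(m)$ scalar operations. By (2), a pass takes $O(\zeta m)$ time on a graph of degeneracy $\zeta$ [6, 16], the same as one iteration in (1). We work over the reals. Evaluating an elementary function, drawing a Gaussian, and minimizing an explicit univariate convex function each count as one scalar operation. Norms are Euclidean or spectral unless marked.

## 3 The DOPPIO algorithm

We use the centered variables $s=2p-\mathbf 1$. Let $A=\frac\lambda4M$, $\ell=A\mathbf 1-\frac\alpha2\mathbf 1$, and $\psi(x)=\int_0^x\operatorname{atanh}$. Then $F(p)=F(\frac12\mathbf 1)+f(s)$, where
$$f(s)=\ell^\top s+\tfrac12s^\top As+\gamma\sum_e\psi(s_e).$$
We have $A\succeq-\gamma_cI$ and $\|A\|\le L-\gamma$. Define the *field* $b(s)=-(\ell+As)$, so that $b_e(s)=(\alpha-\lambda c_e(p))/2$. A point is stationary iff $\gamma\operatorname{atanh}(s_e)=b_e(s)$ for all $e$. The field is bounded, so the stationary points form a nonempty compact set.

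### 3.1 Objective properties

For $w\in\mathbb R^m$ write $A_w=A+\operatorname{diag}(w)$. Let
$$\vartheta(x)=\frac{\operatorname{atanh}x}{x}=\sum_{k\ge0}\frac{x^{2k}}{2k+1}.$$
This function is even, is at least $1$, and increases strictly to $\infty$ on $[0,1)$.

**Definition 1.** The *margin* of a stationary point $s$ is $\lambda_{\min}(A_w)$, where $w_e=\gamma\vartheta(s_e)$. We let $\mu_\star$ be the largest margin, $s^*$ a stationary point attaining it, and $w^*_e=\gamma\vartheta(s^*_e)$. We write $f^*=f(s^*)$.

Since $\vartheta\ge1$, it always holds that
$$\mu_\star\ge\gamma-\gamma_c .$$
The convexity threshold treats every edge as if $p_e=1/2$. The margin credits each edge for its distance from $1/2$ at the optimum.

For a scalar $w\ge0$ let $\phi(w)=\max_{|x|\le1}\{wx^2/2-\gamma\psi(x)\}$. Then $\phi$ is convex and $0\le\phi(w)\le w/2$. For a vector $w\ge0$ let
$$\mathcal L(s,w)=\ell^\top s+\tfrac12s^\top A_ws-\sum_e\phi(w_e).$$

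**Lemma 1.** *(i) For all $s\in[-1,1]^m$ and $w\ge0$, it holds that $\mathcal L(s,w)\le f(s)$.*

*(ii) We have $A_{w^*}s^*=-\ell$, and for all $s\in\mathbb R^m$,*
$$\mathcal L(s,w^*)=f^*+\tfrac12(s-s^*)^\top A_{w^*}(s-s^*).\tag{3}$$

*(iii) A stationary point with positive margin is the unique global minimizer of $f$.*

*(iv) If $\alpha\le2\lambda|\mathcal W_{\max}|$, then $w^*\in[0,4L]^m$ and $\|\ell\|_\infty\le4L$.*

The proof is in Appendix A.2.

### 3.2 Optimization

We now state the main result.

**Theorem 1.** *Suppose $\mu_\star>0$. Let $0<\mu\le\min\{\mu_\star,L\}$, $\varrho=L/\mu$, $\varepsilon\in(0,Lm]$, and $\eta\in(0,1)$. Then $F$ has a unique minimizer $p^*$. With probability at least $1-\eta$, Algorithm 1 returns $p$ with $F(p)-F(p^*)\le\varepsilon$. It uses*
$$O\Bigl(\varrho^5\log^4\frac{2m\varrho}{\eta}+\sqrt\varrho\,\log\frac{2Lm}{\varepsilon}\Bigr)$$
*passes. If it is known that $\mu\le\gamma-\gamma_c$, the first term is absent and the algorithm is deterministic.*

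The proof is in Appendix A.3. The first term does not depend on $\varepsilon$. If $\mu_\star$ is unknown, one can try $\mu=L,L/2,L/4,\dots$ and keep the best point found.

**Safe boxes.** The first phase finds a box that contains $s^*$ and on which $f$ is strongly convex. The second phase optimizes over that box.

**Definition 2.** A product $\mathcal I=\prod_eI_e$ of closed subintervals of $[-1,1]$ is a *safe box* if $s^*\in\mathcal I$ and the vector $w_e=\gamma\min_{I_e}\vartheta$ satisfies $\frac\mu3I\preceq A_w\preceq5LI$.

**Lemma 2.** *In the setting of Theorem 1, given a safe box, the accelerated proximal gradient method finds $s$ with $f(s)-f^*\le\varepsilon$ in $\lceil\sqrt{15\varrho}\,\log(2Lm/\varepsilon)\rceil$ iterations of one pass each.*

The proof is in Appendix A.3.

### 3.3 Randomized search for a safe box

In this subsection $\mu$ is as in Theorem 1 and $\alpha\le2\lambda|\mathcal W_{\max}|$. For $w\geq 0$ with $A_w\succ0$, define
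$$s(w)=-A_w^{-1}\ell,\qquad g(w)=\min_{s\in\mathbb R^m}\mathcal L(s,w)=\mathcal L(s(w),w).$$
Lemma 1 gives $g(w)\le f^*$, with equality at $w^*$. We maximize $g$, and a barrier keeps $A_w$ well conditioned along the way.

**Parameters.** Set
$$\tau=\frac{\mu}{512\varrho^2},\qquad \Phi_0=6Lm,\qquad \beta=\frac4\mu\log\frac{4m\Phi_0}{\tau},\qquad \delta=\frac1{64\varrho},$$
$$t=\frac1{128\beta\mu\varrho^2},\qquad r=4Lt=\frac1{32\beta\varrho},\qquad T=\Bigl\lceil\frac1t\log\frac{2\Phi_0}{\tau}\Bigr\rceil .$$
Note that $\beta\mu\ge4$, $t\le1/(40\varrho)$, $r\le\mu/8$, and $\beta r\le1$.

**Potential.** Let
$$Y(w)=\Phi_0\exp\bigl(-\beta(A_w-\tfrac\mu4I)\bigr),\qquad P(w)=\operatorname{tr}Y(w),\qquad \Phi(w)=f^*-g(w)+P(w),$$
and let $y(w)$ be the diagonal of $Y(w)$. Call $w\in[0,4L]^m$ *good* if $A_w\succ0$ and $\Phi(w)\le\Phi_0$. A good $w$ has $P(w)\le\Phi_0$, and therefore
$$\tfrac\mu4I\preceq A_w\preceq5LI.\tag{4}$$

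**The step.** A vector $h$ is *admissible* at $w$ if $\|h\|_\infty\le r$ and $w+h\in[0,4L]^m$. The algorithm maximizes the model
$$\mathcal M(h;s,y)=\sum_e\Bigl[\bigl(\tfrac12s_e^2+\beta y_e\bigr)h_e-\tfrac4\mu s_e^2h_e^2-\phi(w_e+h_e)+\phi(w_e)\Bigr]$$
over admissible $h$. This splits into $m$ univariate concave problems.

**Lemma 3.** *Let $w$ be good, and write $s=s(w)$, $y=y(w)$, $P=P(w)$.*

*(i) Every admissible $h$ satisfies $A_{w+h}\succ0$ and*
$$\Phi(w+h)\le\Phi(w)-\mathcal M(h;s,y)+\beta^2r^2P .$$

*(ii) The step $h^*=t(w^*-w)$ is admissible, and*
$$\mathcal M(h^*;s,y)\ge t\bigl(f^*-g(w)+\tfrac{\beta\mu}2P-\tfrac\tau4\bigr).$$

The algorithm does not know $h^*$, but a maximizer of the model does at least as well. Estimates of $s$ and $y$ suffice.

**Lemma 4.** *For good $w$, using $O(\varrho^3\log^2(2m\varrho/\eta))$ passes, one can compute $\tilde s$ deterministically with*
$$\|\tilde s-s(w)\|\le\frac1{8\varrho},\qquad \sum_e|\tilde s_e^2-s_e(w)^2|\le\frac{\tau}{32L},$$
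*and $\tilde y$ such that, with probability at least $1-\eta/T$, $|\tilde y_e-y_e(w)|\le\delta y_e(w)$ for all $e$.*

The proofs of both lemmas are in Appendix A.3.

> **Algorithm 1: DOPPIO**
>
> **Input:** $G,\alpha,\lambda,\gamma,\mu,\varepsilon,\eta$. **Output:** edge probabilities $p$.
>
> 1. If $\mu\le\gamma-\gamma_c$ is known, set $\mathcal I=[-1,1]^m$ and go to step 6.
> 2. If $\alpha>2\lambda|\mathcal W_{\max}|$, set $\mathcal I=[\tanh(\lambda|\mathcal W_{\max}|/(2\gamma)),1]^m$ and go to step 6.
> 3. Set $w=4L\mathbf 1$.
> 4. Repeat $T$ times: compute $\tilde s,\tilde y$ by Lemma 4, and add to $w$ an admissible maximizer of $\mathcal M(\cdot\,;\tilde s,\tilde y)$.
> 5. Compute $\tilde s$ for the final $w$, and set $I_e=\{\tanh(x/\gamma):|x-b_e(\tilde s)|\le\mu/4\}$.
> 6. Minimize $f$ over $\mathcal I$ by Lemma 2, and return $p=(\mathbf 1+s)/2$.

## 4 Beyond the convexity threshold

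### 4.1 Range of a positive margin

We now give conditions on the input alone that imply $\mu_\star>0$. The proofs for this subsection are in Appendix A.4.

**Proposition 1.** *Fix $G$ and $\lambda$. For all but finitely many $\alpha>0$, there is $\gamma_0<\gamma_c$ such that $\mu_\star>0$ for every $\gamma>\gamma_0$.*

For regular Gallai graphs the gain has a closed form.

**Proposition 2.** *Let the Gallai graph be $D$-regular, and put $s_0=(2\alpha/\lambda-D)/(D+\xi_-)$. Then $\mu_\star>0$ if $|s_0|\ge1$, or if $|s_0|<1$ and $\gamma>\gamma_c/\vartheta(s_0)$.*

The only value of $\alpha$ with no gain is $\lambda D/2$. This is the balanced case in which [16] exhibits a phase transition at $\gamma_c$. The next result needs no exact regularity.

**Theorem 2.** *Fix $\alpha,\lambda,\theta>0$ and $R\ge1$. Consider graphs with all degrees in $[d,Rd]$, where $d\to\infty$, and with each edge in at most $\chi\le d^{o(1)}$ triangles. Put $\Gamma=(1+R)\gamma_c+(R-1)\alpha/2$. For large $d$, every $\gamma$ with*
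$$(1+\theta)\frac{\Gamma}{\log d}\le\gamma\le\gamma_c$$
*satisfies $\mu_\star\ge\theta\gamma_c/(2+\theta)$. Moreover, a safe box is explicit, and $O(\sqrt d\,\log(2Lm/\varepsilon))$ deterministic passes suffice.*

Since $\gamma_c\ge\lambda/4$, the threshold drops by a factor of order $\log d$. Letting $R\to1$ gives the threshold $(2+o(1))\gamma_c/\log d$. This applies, with high probability, to Erdős–Rényi graphs on $n$ nodes with mean degree between $\log^2n$ and $n^{1/3}$.

In this range, finding a local minimizer is not enough.

**Proposition 3.** *Let $G=K_{d,d}$, $\alpha=\lambda/4$, and $\gamma=3\lambda/(2\log d)$. For large $d$, we have $\mu_\star\ge\gamma_c/5$, yet $F$ has at least $d!$ local minimizers.*

### 4.2 Connection with exact cover

Let $\mathcal G_k$ be the class of graphs in which every edge lies in exactly one triangle and every node in exactly $k$ triangles. These graphs are $2k$-regular.

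**Theorem 3.** *Let $(j,k)=(2,4)$, or let $j=1$ and $k\ge4$. Fix $0<\gamma<\lambda$. Let $a\in(0,1)$ solve $\gamma\vartheta(a)=\lambda$, and set $\alpha=2\lambda(k-1+a(2j-k))$. Every graph in $\mathcal G_k$ has $\gamma_c=\lambda$. For every $\theta\in(0,1)$, it is NP-hard on $\mathcal G_k$ to find $p$ with $F(p)\le\min F+m^{1-\theta}$.*

The proof is in Appendix A.5.

**The margin condition is sharp.** For $(j,k)=(2,4)$ we get $\alpha=6\lambda$, and hardness holds for every $\gamma<\gamma_c$. These instances have $\mu_\star\ge\gamma-\gamma_c$, which can be made arbitrarily close to $0$. So for no fixed $\theta>0$ does a randomized polynomial-time algorithm cover all instances with $\mu_\star>-\theta L$, unless NP = RP.

**The logarithmic gain is sharp.** Fix $\alpha>2\lambda$, take $j=1$, and let $k\to\infty$. The formula for $\alpha$ gives $1-a=(\alpha/(2\lambda)-1)/(k-2)$, so $\vartheta(a)=(\frac12+o(1))\log k$. With $d=2k$, the problem is therefore NP-hard at some $\gamma=(2+o(1))\gamma_c/\log d$. On the same graphs, Theorem 2 with $R=\chi=1$ solves it for $2(1+\theta)\gamma_c/\log d\le\gamma\le\gamma_c$.

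## 5 Conclusion

Convexity is not needed for global linear convergence on the ESPRESSO objective. A positive margin suffices, and in the worst case this condition cannot be weakened by any fixed amount. We have not optimized the exponent $5$ in Theorem 1, and the boundary case $\mu_\star=0$ is not covered. Our results are theoretical, and measuring the margin on real networks is left for future work.

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM* 63(2), 2016.

[2] A. Beck and M. Teboulle. Global optimality conditions for quadratic optimization problems with binary constraints. *SIAM J. Optim.* 11(1), 2000.

[3] A. Bhardwaj. The complexity of recognizing SDP exactness for the maximum cut problem. arXiv:2609.03508, 2026.

[4] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[5] R. Caprio, A. Corenflos, and S. Power. Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253, 2026.

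[6] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.* 14(1), 1985.

[7] A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.

[8] D. Garber. Linear convergence of Frank-Wolfe for rank-one matrix recovery without strong convexity. arXiv:1912.01467, 2019.

[9] V. Jain, F. Koehler, and E. Mossel. The mean-field approximation: information inequalities, algorithms, and complexity. arXiv:1802.06126, 2018.

[10] V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. arXiv:1808.07226, 2018.

[11] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

[12] F. Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. arXiv:1905.09992, 2019.

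[13] Y. T. Lee and S. Padmanabhan. An $\widetilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. arXiv:1903.01859, 2019.

[14] Y. Li and A. Risteski. Approximate maximum entropy principles via Goemans-Williamson with applications to provable variational methods. arXiv:1607.03360, 2016.

[15] Q. Lin, Z. Lu, and L. Xiao. An accelerated proximal coordinate gradient method and its application to regularized empirical risk minimization. arXiv:1407.1296, 2014.

[16] L. Oettershagen and I. Sarpe. ESPRESSO: Probabilistic edge strength under triadic pressure. arXiv:2611.40916, 2026.

[17] E. Ordentlich and M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inf. Theory* 51(5), 2005.

[18] F. Rakoto Endor and I. Waldspurger. Benign landscape for Burer-Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103, 2024.

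[19] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[20] S. Sintos and P. Tsaparas. Using strong triadic closure to characterize ties in social networks. *KDD*, 2014.

[21] D. Sullivan. Combinatorial invariants of analytic spaces. In *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Math. 192, 1971.

[22] M. J. Wainwright. *High-Dimensional Statistics.* Cambridge University Press, 2019.

[23] A. L. Wang and F. Kılınç-Karzan. Accelerated first-order methods for a class of semidefinite programs. arXiv:2206.00224, 2022.

## A Omitted theoretical results

### A.1 Technical preliminaries

We use five known results.

**Fact 1** ([15, Theorem 1], with one block). Let $f_1$ be $\nu$-strongly convex with $\Lambda$-Lipschitz gradient, and let $f_2$ be closed, proper and convex. Let $x^*$ minimize $f=f_1+f_2$. The accelerated proximal gradient method uses one gradient of $f_1$ and one proximal step for $f_2$ per iteration, and
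$$f(x^k)-f(x^*)\le\bigl(1-\sqrt{\nu/\Lambda}\bigr)^k\Bigl(f(x^0)-f(x^*)+\tfrac\nu2\|x^0-x^*\|^2\Bigr).$$

**Fact 2** (Golden–Thompson [4]). For symmetric $X,X'$, it holds that $\operatorname{tr}\exp(X+X')\le\operatorname{tr}(\exp X\exp X')$.

**Fact 3** ([22, Chapter 2]). If $Z$ is the mean of $N$ independent squared standard Gaussians, then $\mathbb P(|Z-1|\ge x)\le2\exp(-Nx^2/8)$ for $x\in(0,1)$.

**Fact 4** (Sullivan [21]). Near each of its points, a real analytic set is homeomorphic to the cone over a finite polyhedron of even Euler characteristic.

**Fact 5** (Schaefer [19]). One-in-three SAT and not-all-equal 3-SAT are NP-complete, even without negations.

We also use the even function
$$\Theta(x)=x\coth(x/\gamma)=\gamma\vartheta(\tanh(x/\gamma)),\qquad \Theta(0)=\gamma .$$
For $x>0$, the derivative of $x\coth x$ is $(\sinh x\cosh x-x)/\sinh^2x$. The numerator is nonnegative, and numerator minus denominator equals $(1-\exp(-2x))/2-x\le0$. Hence
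$$\Theta\text{ is 1-Lipschitz,}\qquad\max\{\gamma,|x|\}\le\Theta(x)\le\gamma+|x|.\tag{5}$$
By stationarity, $w^*_e=\Theta(b_e(s^*))$.

### A.2 Proofs for the objective properties

**Proof of Lemma 1.** Part (i) is the definition of $\phi$.

For (ii), the derivative of $wx^2/2-\gamma\psi(x)$ is $x(w-\gamma\vartheta(x))$. Since $\vartheta$ is strictly increasing in $|x|$,
$$\text{if }w=\gamma\vartheta(a),\text{ then the maximum defining }\phi(w)\text{ is attained exactly at }\pm a.\tag{6}$$
Thus $\mathcal L(s^*,w^*)=f^*$. Stationarity reads $w^*_es^*_e=b_e(s^*)$, that is, $A_{w^*}s^*=-\ell$. Expanding the quadratic $\mathcal L(\cdot,w^*)$ at $s^*$ gives (3).

This argument applies to every stationary point. Together with (i), it proves (iii).

For (iv), we have $0\le c_e\le|\mathcal W_{\max}|$, so $|b_e(s)|\le\lambda|\mathcal W_{\max}|$ on the whole cube. Now use $\ell=-b(0)$ and (5). ∎

### A.3 Proofs for the optimization with DOPPIO

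**Proof of Lemma 2.** Let $w$ be as in Definition 2. Put $f_1(s)=\ell^\top s+\frac12s^\top A_ws$. Put $f_2(s)=\sum_e(\gamma\psi(s_e)-w_es_e^2/2)$ on $\mathcal I$, and $f_2=+\infty$ elsewhere. Then $f=f_1+f_2$ on $\mathcal I$.

On $I_e$ we have $\gamma\psi''(x)=\gamma/(1-x^2)\ge\gamma\vartheta(x)\ge w_e$. So $f_2$ is convex and separable, and Fact 1 applies with $\nu=\mu/3$ and $\Lambda=5L$.

Start from the minimizer $s^0$ of $\ell^\top s+\gamma\sum_e\psi(s_e)$ over $\mathcal I$. Then
$$f(s^0)-f^*\le\tfrac12\bigl((s^0)^\top As^0-(s^*)^\top As^*\bigr)\le Lm,\qquad \tfrac\mu6\|s^0-s^*\|^2\le Lm .$$
The error after $k$ iterations is at most $2Lm\exp(-k/\sqrt{15\varrho})$. ∎

**Proof of Lemma 3.** *(i)* By (4) and $r\le\mu/8$, we have $A_{w+h}\succeq\frac\mu8I$. For every $z\in\mathbb R^m$,
$$\mathcal L(s+z,w+h)=g(w)+\tfrac12z^\top A_wz+\sum_e\Bigl[\tfrac12h_e(s_e+z_e)^2-\phi(w_e+h_e)+\phi(w_e)\Bigr].$$
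Let $\nu=\mu/4$, so that $z^\top A_wz\ge\nu\|z\|^2$. Since $\nu+h_e\ge\mu/8$,
$$\min_{z_e}\bigl\{\nu z_e^2+h_e(s_e+z_e)^2\bigr\}=s_e^2\Bigl(h_e-\frac{h_e^2}{\nu+h_e}\Bigr)\ge s_e^2\Bigl(h_e-\frac8\mu h_e^2\Bigr).$$
Minimizing over $z$ yields
$$g(w+h)-g(w)\ge\mathcal M(h;s,y)-\beta\sum_ey_eh_e .$$
By Fact 2, and since $\exp(-x)\le1-x+x^2$ for $|x|\le1$,
$$P(w+h)\le\sum_ey_e\exp(-\beta h_e)\le P-\beta\sum_ey_eh_e+\beta^2r^2P .$$
The last two displays prove (i).

*(ii)* The step is admissible because $w,w^*\in[0,4L]^m$ and $t\le1$. Let $v=w^*-w$ and $Q=(s-s^*)^\top A_{w^*}(s-s^*)$. We bound three parts of $\mathcal M(tv;s,y)$.

First, convexity of $\phi$ and (3) give
$$\sum_e\Bigl[\tfrac t2s_e^2v_e-\phi(w_e+tv_e)+\phi(w_e)\Bigr]\ge t\bigl(\mathcal L(s,w^*)-\mathcal L(s,w)\bigr)=t\bigl(f^*-g(w)+\tfrac12Q\bigr).$$

Second, $A_ws=-\ell=A_{w^*}s^*$ implies $\operatorname{diag}(v)s=A_{w^*}(s-s^*)$. Since $0\prec A_{w^*}\preceq5LI$,
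$$\frac4\mu t^2\sum_es_e^2v_e^2\le20\varrho t^2Q\le\tfrac t2Q .$$
So the quadratic term is absorbed by the surplus $tQ/2$ above.

Third, with $Y=Y(w)\succeq0$ and $A_{w^*}\succeq\mu I$,
$$\beta\sum_ey_ev_e=\beta\operatorname{tr}\bigl[Y(A_{w^*}-A_w)\bigr]\ge\tfrac{\beta\mu}2P-\beta\operatorname{tr}\bigl[Y(A_w-\tfrac\mu2I)\bigr].$$
Each eigenvalue $x$ of $A_w$ contributes to the last term the amount
$$\Phi_0\exp(-\beta\mu/4)\cdot\beta(x-\tfrac\mu2)\exp\bigl(-\beta(x-\tfrac\mu2)\bigr)\le\Phi_0\exp(-\beta\mu/4)=\frac{\tau}{4m}.$$
Hence $\beta\sum_ey_ev_e\ge\frac{\beta\mu}2P-\frac\tau4$. Adding the three parts proves (ii). ∎

**Proof of Lemma 4.** We have
$$\beta\mu=O(\log(2m\varrho)),\qquad T=O(\varrho^2\log^2(2m\varrho)).$$

For $\tilde s$, iterate $x\mapsto x-(A_wx+\ell)/(5L)$ from $0$. By (4), each step contracts the distance to $s(w)$ by a factor $1-1/(20\varrho)$. Also $\|s(w)\|\le16\varrho\sqrt m$ by Lemma 1(iv), and
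$$\sum_e|\tilde s_e^2-s_e(w)^2|\le\|\tilde s-s(w)\|\,\|\tilde s+s(w)\| .$$
Since $\tau/(32L)=2^{-14}\varrho^{-3}$, both requirements hold after $O(\varrho\log(2m\varrho))$ steps.

For $\tilde y$, write $Y(w)=C\exp(2X)$, where
$$X=\tfrac\beta2(5LI-A_w),\qquad C=\Phi_0\exp(\beta\mu/4-5\beta L).$$
The spectrum of $X$ lies in $[0,x_0]$ with $x_0=5\beta L/2$. Let $J=\lceil\max\{\mathrm e^2x_0,\log(4/\delta)\}\rceil$ and $\Pi=\sum_{i<J}X^i/i!$. On $[0,x_0]$, the relative error of this Taylor polynomial is at most
$$x_0^J/J!\le(\mathrm ex_0/J)^J\le\delta/4 .$$
Therefore $(1-\delta/2)Y(w)\preceq C\Pi^2\preceq Y(w)$.

Draw $N=\lceil32\delta^{-2}\log(2mT/\eta)\rceil$ independent standard Gaussian vectors $z^i$, and set $\tilde y_e=\frac CN\sum_i(\Pi z^i)_e^2$. By Fact 3 and a union bound, with probability at least $1-\eta/T$ every $\tilde y_e$ is within a factor $1\pm\delta/2$ of $C(\Pi^2)_{ee}$. It is then within a factor $1\pm\delta$ of $y_e(w)$. The cost is $NJ=O(\varrho^3\log^2(2m\varrho/\eta))$ passes. ∎

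**Proof of Theorem 1.** Uniqueness follows from Lemma 1(iii). By Lemma 2, it remains to show that $\mathcal I$ is a safe box.

*Step 1 of the algorithm.* Here $w=\gamma\mathbf 1$, and $\mu I\preceq A_w\preceq LI$.

*Step 2.* Let $B=L-\gamma$. Then $b_e(s^*)\ge(\alpha-\lambda|\mathcal W_{\max}|)/2>2B$, so $s^*\in\mathcal I$. By (5), $w_e=\Theta(2B)$ lies between $\max\{\gamma,2B\}\ge\gamma/3+4B/3$ and $2L$. Since $\|A\|\le B$, we get $\frac L3I\preceq A_w\preceq3LI$.

*Steps 3–5: the starting point.* At $w=4L\mathbf 1$ we have $A_w\succeq3LI$. Also $f^*\le f(0)=0$, $P(w)\le\tau/4$, and
$$-g(w)\le\frac{\|\ell\|^2}{6L}+m\phi(4L)\le5Lm .$$
So this $w$ is good.

*One round.* Suppose that $w$ is good and that the estimates of Lemma 4 are accurate. For admissible $h$ we have $|h_e/2-4h_e^2/\mu|\le r$, and hence
$$|\mathcal M(h;\tilde s,\tilde y)-\mathcal M(h;s,y)|\le\delta\beta rP+\frac{r\tau}{32L}=\delta\beta rP+\frac{t\tau}8 .$$
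Let $h$ be the step taken. It beats $h^*$ in the estimated model, so Lemma 3 gives
$$\Phi(w)-\Phi(w+h)\ge t\Bigl(f^*-g(w)+\tfrac{\beta\mu}2P-\tfrac\tau4\Bigr)-2\delta\beta rP-\tfrac{t\tau}4-\beta^2r^2P .$$
The parameters satisfy $2\delta\beta r=\beta^2r^2=t\beta\mu/8$ and $\beta\mu/4\ge1$. Therefore
$$\Phi(w+h)\le(1-t)\Phi(w)+t\tau/2 .$$
In particular, $w+h$ is good. Each round uses fresh randomness, so all $T$ rounds succeed with probability at least $1-\eta$. The final $w$ then satisfies $\Phi(w)\le(1-t)^T\Phi_0+\tau/2\le\tau$.

*The box.* For the final $w$, Lemma 1(i) and (4) give
$$\tau\ge f^*-g(w)\ge\mathcal L(s^*,w)-\mathcal L(s(w),w)\ge\tfrac\mu8\|s^*-s(w)\|^2 .$$
So $\|s(w)-s^*\|\le1/(8\varrho)$ and $\|\tilde s-s^*\|\le1/(4\varrho)$. Since $\|A\|\le L$, this yields $\|b(\tilde s)-b(s^*)\|_\infty\le\mu/4$, and thus $s^*\in\mathcal I$.

Every $x$ in the definition of $I_e$ is within $\mu/2$ of $b_e(s^*)$. By (5),
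$$w^*_e-\mu/2\le\gamma\min_{I_e}\vartheta\le w^*_e .$$
Together with $\mu I\preceq A_{w^*}\preceq5LI$, this shows that $\mathcal I$ is safe.

Steps 3–5 call Lemma 4 at most $T+1$ times, for a total of $O(\varrho^5\log^4(2m\varrho/\eta))$ passes. ∎

### A.4 Proofs for the range of a positive margin

**Proof of Proposition 1.** Set $\gamma=\gamma_c$ and let $\alpha$ range over $\mathbb R$. Since $A+\gamma_cI\succeq0$ and $\psi(x)-x^2/2$ is strictly convex, $f$ is strictly convex. So each $\alpha$ has exactly one stationary point.

For an edge $e$, consider the real analytic set
$$Z_e=\{(\alpha,s)\in\mathbb R\times(-1,1)^m:\nabla f(s)=0,\ s_e=0\}.$$
On $Z_e$ we have $\alpha=\lambda c_e\in[0,\lambda|\mathcal W_{\max}|]$. All fields are then uniformly bounded, so $Z_e$ is compact. The projection to $\alpha$ is injective, so it identifies $Z_e$ with a compact subset of $\mathbb R$.

A cone over a polyhedron embeds in $\mathbb R$ only if the polyhedron has at most two points. By Fact 4 it has zero or two. So each point of the subset is isolated or interior to an interval contained in it. A nondegenerate connected component would have an endpoint, which is neither. Hence all points are isolated, and $Z_e$ is finite.

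For $\alpha$ outside these finitely many values, every $s^*_e$ is nonzero. Then $w^*_e>\gamma_c$ for all $e$, and $A_{w^*}\succ0$. The Hessian at $s^*$ dominates $A_{w^*}$, so it is invertible. By the implicit function theorem, the stationary point persists with positive margin for $\gamma$ near $\gamma_c$. For $\gamma>\gamma_c$, use $\mu_\star\ge\gamma-\gamma_c$. ∎

**Proof of Proposition 2.** The point $x\mathbf 1$ is stationary iff
$$x\bigl(\lambda D/4+\gamma\vartheta(x)\bigr)=s_0\bigl(\lambda D/4+\gamma_c\bigr).$$
The left side increases from $-\infty$ to $\infty$ on $(-1,1)$, so a solution exists. Its margin is $\gamma\vartheta(x)-\gamma_c$. If this is not positive, the equation gives $|s_0|\le|x|<1$. Then $\gamma\vartheta(s_0)\le\gamma_c$, contrary to the hypothesis. ∎

Theorem 2 follows from a non-asymptotic bound. Write $\bar\alpha=\alpha/\gamma$ and $\bar\lambda=\lambda/\gamma$.

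**Lemma 5.** *Let all degrees lie in $[d,Rd]$, and let each edge lie in at most $\chi$ triangles. For $z>0$, put $q=\sigma(-z)$, $\kappa=2\bar\lambda(\chi+1)q$, and $\bar x=(\bar\alpha+z+\kappa)/2$. If*
$$\log\frac{\bar\lambda d}{2\bar x}>(1+R\mathrm e^\kappa)\bar x-\bar\alpha,\tag{7}$$
*then $F$ has a stationary point in $(0,q)^m$, and its margin is at least $\gamma z/2-\gamma_c$.*

**Proof.** Let $p$ minimize $F$ over $[0,q]^m$, and put $\sigma_q=\min\{q,\sigma\}$. Optimality in each coordinate gives $p_e=\sigma_q(\bar\alpha-\bar\lambda c_e)$. Let $x_v=\bar\lambda S_v$. By (2), each $e=uv$ satisfies
$$x_u+x_v-\kappa\le\bar\lambda c_e\le x_u+x_v .$$
Since $\sigma_q(x+\kappa)\le\mathrm e^\kappa\sigma_q(x)$, it follows that
$$\sigma_q(\bar\alpha-x_u-x_v)\le p_e\le\mathrm e^\kappa\sigma_q(\bar\alpha-x_u-x_v).$$
Let $x_-$ and $x_+$ be the smallest and largest $x_v$. Summing over the edges at nodes that attain them gives
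$$x_-\ge\bar\lambda d\,\sigma_q(\bar\alpha-x_--x_+),\qquad x_+\le\bar\lambda Rd\,\mathrm e^\kappa\sigma_q(\bar\alpha-x_--x_+).$$
Hence $x_+\le R\mathrm e^\kappa x_-$.

Suppose that $p_e=q$ for some $e$. Then $2x_--\kappa\le\bar\lambda c_e\le\bar\alpha+z$, so $x_-\le\bar x$. Therefore
$$\bar x\ge\bar\lambda d\,\sigma_q\bigl(\bar\alpha-(1+R\mathrm e^\kappa)\bar x\bigr).$$
The argument of $\sigma_q$ is at most $-z$, and there $\sigma_q=\sigma\ge\frac12\exp$. This contradicts (7).

So $p\in(0,q)^m$, and $p$ is stationary. Finally, $\vartheta(s_e)\ge|\operatorname{atanh}s_e|\ge z/2$ for all $e$, which bounds the margin. ∎

**Proof of Theorem 2.** For large $d$ every edge is in a wedge, and $\lambda/4\le\gamma_c\le\lambda(\chi+1)/2$. Throughout the stated range of $\gamma$, we thus have $\bar\alpha,\bar\lambda=O(\log d)$ and $\bar\lambda\ge d^{-o(1)}$. Define $z$ by
$$\frac{1+R}2z+\frac{R-1}2\bar\alpha=\frac{\log d}{1+\theta/2}.$$
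Since $(R-1)\bar\alpha/2\le\Gamma/\gamma\le\log d/(1+\theta)$, the number $z$ lies between two positive constant multiples of $\log d$. Hence $\kappa\le d^{-\Omega(1)}$ and $\bar x=O(\log d)$.

The left side of (7) is at least $(1-o(1))\log d$. The right side is $\log d/(1+\theta/2)+o(1)$. So Lemma 5 applies for large $d$. Moreover,
$$\frac{\gamma z}2\ge\frac1{1+R}\Bigl(\frac{1+\theta}{1+\theta/2}\,\Gamma-\frac{R-1}2\alpha\Bigr)\ge\frac{1+\theta}{1+\theta/2}\,\gamma_c .$$
This gives $\mu_\star\ge\mu$ for $\mu=\theta\gamma_c/(2+\theta)$.

By Lemma 1(iii), the box $[-1,2q-1]^m$ contains $s^*$. Its vector $w$ satisfies $\gamma z/2\le w_e\le w_e^*\le4L$, where we use $\alpha\le2\lambda|\mathcal W_{\max}|$ for large $d$. So the box is safe. Since $L/\mu=O(d)$, Lemma 2 completes the proof. ∎

**Proof of Proposition 3.** Here $\gamma_c=\lambda/2$. Theorem 2 with $R=1$ and $\theta=1/2$ gives the margin.

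Fix a perfect matching. Minimize $F$ subject to $p_e\in[15/16,1]$ on the matching and $p_e\in[0,d^{-25/24}]$ elsewhere. At the minimizer, each $p_e$ is the projection of $\sigma(\bar\alpha-\bar\lambda c_e)$ onto its interval.

Off the matching, $c_e\ge15/8$, so $\sigma(\bar\alpha-\bar\lambda c_e)\le d^{-13/12}<d^{-25/24}$. On the matching, $c_e\le2d^{-1/24}$, so $\sigma(\bar\alpha-\bar\lambda c_e)\to1$. For large $d$ the minimizer is therefore interior to the box, and it is a local minimizer of $F$. The $d!$ boxes are disjoint. ∎

### A.5 Proofs for the connection with exact cover

An *exact $j$-cover* of a graph is a set of triangles that contains every node exactly $j$ times.

**Lemma 6.** *For $(j,k)$ as in Theorem 3, it is NP-hard to decide whether a graph in $\mathcal G_k$ has an exact $j$-cover.*

**Proof.** A *constraint* lists $k$ Boolean variables, with repetitions allowed, and requires that they sum to $j$. Satisfying a system of constraints is NP-hard by Fact 5:

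- For $(j,k)=(2,4)$, the constraint $(x,y,z,x')$ with a fresh $x'$ expresses not-all-equal.
- For $j=1$, the constraint $(x_0,\dots,x_0,x_1)$ forces $x_0=0$. Then $(x,y,z,x_0,\dots,x_0)$ expresses one-in-three.

We transform a system into an equisatisfiable one with three properties. Each constraint has $k$ distinct variables, each variable is in exactly three constraints, and the incidence graph has girth at least $8$.

*Equality gadget.* Take a variable for each point of $\mathbb Z_k^3$ and a constraint for each axis-parallel line. Replace the origin by three *ports*, one for each line through it.

Summing the constraints in direction $i$ shows that the $i$th port equals $jk^2$ minus the sum of all non-port variables. So the three ports are equal. Both values can occur. To see this, choose a $j$-element set $U\subset\mathbb Z_k$, with or without $0$, and set a point to $1$ iff its coordinates sum to an element of $U$.

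Two lines share at most one point, and three axis-parallel lines cannot meet pairwise in three distinct points. So the gadget has girth at least $8$. The lines of two different ports share no variable, so ports are at distance at least $6$ within the gadget.

*The new system.* Repeat every original constraint six times, and give each occurrence of a variable its own *copy*. A variable with $i$ original occurrences now has $6i$ copies. Identify them with the edges of a connected simple cubic graph on $4i$ nodes, such as a cycle with its diameters. At each node, place a gadget whose ports are the three incident copies.

All copies of a variable are now forced to be equal, and either common value extends to the gadgets. Every variable lies in exactly three constraints.

A cycle that avoids all copies lies inside one gadget. A cycle through a copy must enter a gadget at that copy and reach another port, so it has length at least $6+2$. Hence the girth is at least $8$.

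*The graph.* Take the constraints as nodes, and join two of them when they share a variable. Each variable gives a triangle. Since there are no 4-cycles or 6-cycles in the incidence graph, these triangles are edge-disjoint and there are no others. So the graph is in $\mathcal G_k$, and its exact $j$-covers are the satisfying assignments. ∎

**Proof of Theorem 3.** For $G\in\mathcal G_k$, the Gallai graph is $D$-regular with $D=4(k-1)$. Expanding the squares shows that
$$x^\top(M+4I)x=\sum_{v\in V}\Bigl(\sum_{e\ni v}x_e\Bigr)^2+\sum_{\{e,e'\}\text{ in a common triangle}}(x_e-x_{e'})^2.\tag{8}$$
There are $k|V|/3>|V|$ triangles, so some nonzero $x$ is constant on each triangle and sums to zero at each node. Thus $\xi_-=4$ and $\gamma_c=\lambda$.

Put $s_0=a(2j/k-1)$. The choice of $\alpha$ gives $\ell=-\frac\lambda4(M+4I)s_0\mathbf 1$. Completing the square yields
$$f(s)=C_0m+\frac\lambda8(s-s_0\mathbf 1)^\top(M+4I)(s-s_0\mathbf 1)+\sum_e\omega(s_e).\tag{9}$$
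Here $C_0$ is a constant and $\omega(x)=\gamma\psi(x)-\lambda x^2/2+\phi(\lambda)$. By (6), $\omega\ge0$, and $\omega$ vanishes exactly at $\pm a$.

Suppose that $G$ has an exact $j$-cover. Set $s_e=a$ on its triangles and $s_e=-a$ elsewhere. Then $\sum_{e\ni v}s_e=2a(2j-k)=2ks_0$ at every node. By (8) and (9), $\min f=C_0m$.

Conversely, define the positive constant
$$c_0=\min\Bigl\{\frac{\lambda a^2}8,\ \min\bigl\{\omega(x):|x|\le1,\ \bigl||x|-a\bigr|\ge\tfrac a{2k}\bigr\}\Bigr\},$$
and suppose that $f(s)<C_0m+c_0$. Each nonnegative term in (8) and (9) then contributes less than $c_0$ to $f(s)$. This has three consequences.

- Every $s_e$ is within $a/(2k)$ of $a$ or of $-a$.
- Edges in a common triangle satisfy $|s_e-s_{e'}|<a$, so they have the same sign.
- Every node satisfies $|\sum_{e\ni v}s_e-2ks_0|<a$.

If a node lies in $j_v$ positive triangles, these bounds give $4a|j_v-j|<2a$, so $j_v=j$. The positive triangles therefore form an exact $j$-cover.

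So any point within less than $c_0$ of the optimum reveals a cover whenever one exists. Finally, take $n'$ disjoint copies of a graph with $m_0$ edges, where $n'>(m_0/c_0)^{1/\theta}$. An error of at most $(n'm_0)^{1-\theta}<c_0n'$ leaves some copy with error below $c_0$. The claim now follows from Lemma 6. ∎
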